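# Hardness of Learning DNF and One-Sided Learning of Conjunctions Beyond Time $n^{O(\log n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial-size DNF can be learned in time $n^{O(\log n)}$ under the uniform distribution, and the known hardness results allow the same running time under every distribution. We give, to our knowledge, the first reduction that excludes this. Assume that noisy planted CSPs of constant arity are quasi-polynomially hard below the spectral threshold. Then, for some constant $\gamma>0$, no improper learner running in time $n^{\log^{1+\gamma}n}$ can even weakly learn DNF. The same bound holds for one-sided learning of conjunctions.

The proof builds an encryption scheme that is decrypted by a single disjunction on $n$ attributes, yet stays secure for superpolynomially many ciphertexts. Under the same assumption, this scheme also answers a question of Durgin and Juba: abducing disjunctions with exceptions requires blow-up $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$.

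**Keywords:** Learning Theory, DNF, Abductive Learning, Planted CSP, Improper Learning

## 1. Introduction

This paper concerns three distribution-free tasks. In each, the learner may output any circuit.

(i) In *PAC learning of DNF* (Valiant, 1984), the labels are computed by a small DNF and must be predicted.

(ii) In *one-sided learning of conjunctions*, or abduction (Kalai et al., 2012; Juba, 2016), some reasonably likely conjunction entails the label. One must find a reasonably likely condition that nearly entails it.

(iii) In *exception-tolerant abduction of disjunctions* (Zhang et al., 2017), a disjunction entails the label up to a small rate of exceptions. One must come within a factor, the *blow-up*, of that rate.

The first task reduces to the second (Bshouty and Burroughs, 2005) and can be solved in time $2^{\tilde O(n^{1/3})}$ (Klivans and Servedio, 2004). Daniely and Shalev-Shwartz (2016) ruled out polynomial time, assuming that random $k$-SAT is hard to refute. For task (ii), Durgin and Juba (2019) replaced $k$-SAT by any predicate that a constant string falsifies. Hardness of DNF has since been derived from local pseudorandom generators (Daniely and Vardi, 2021) and from subexponential LWE (Vardi, 2026).

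None of these reductions goes beyond time $n^{O(\log n)}$. Roughly, they spend $2^{\Omega(k)}$ terms to embed a problem that can be solved in time $n^{O(k)}$. The statistical query bound of Blum et al. (1994) stops at the same point. Moreover, time $n^{O(\log n)}$ suffices for DNF under the uniform distribution (Verbeurgt, 1990) and for decision trees under all distributions (Ehrenfeucht and Haussler, 1989). Larger lower bounds are known for restricted methods, such as linear separation in a fixed feature space (Razborov and Sherstov, 2010), but these say nothing about a general learner.

For task (iii), Zhang et al. (2017) achieve blow-up $\tilde O(\sqrt n)$. In the corresponding agnostic problem, Awasthi et al. (2010) achieve ratio roughly $n^{1/3}$, and Diakonikolas et al. (2025) achieve constant excess error in time $2^{\tilde O(n^{1/3})}$. Durgin and Juba asked how large the blow-up must be, and whether the lower bounds of Daniely (2016) for halfspaces have analogues for disjunctions.

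**Our results.** Under a hypothesis on planted CSPs, we show that tasks (i) and (ii) require time $n^{\log^{1+\gamma}n}$ (Theorem 6). The hypothesis therefore makes DNF superpolynomially harder to learn than decision trees, and superpolynomially harder under general distributions than under the uniform one. Along the way we show that task (iii) requires blow-up $2^{\log^{1-\epsilon}n}$ (Theorem 7). This is the factor that Daniely obtained for halfspaces from an assumption with growing arity.

The hypothesis says that a noisy planted CSP with a $t$-wise uniform planting distribution looks random when it has polynomially fewer than $N^{(t+1)/2}$ constraints. It strengthens a conjecture of Feldman et al. (2015). It also asks for more than the assumption of Durgin and Juba: we need the optimal threshold, for a particular finite list of planting distributions. The constant $\gamma$ is very small, and we do not optimize it.

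**Technical overview.** The earlier reductions give each bit of a hidden table its own attributes. A DNF can then compute any function of $\log n$ table entries, which gives hardness at most $(\text{table size})^{O(\log n)}$. We instead let a disjunction on $n$ attributes look up entries in a hidden table of size $2^{\log^{1+\gamma}n}$.

Suppose a DNF $F$ of width $w$ distinguishes two $2s$-wise uniform distributions. We can encrypt a bit under a key of length $N$ by planting a constraint from one distribution or the other. About $N^s$ ciphertexts are secure, and each is decrypted by a disjunction over about $N^w$ possible terms. If $s>w$, we gain in the exponent. We then use these ciphertexts to encrypt a longer key, and repeat.

There are two difficulties. First, bounded independence tends to fool DNF (Bazzi, 2009), whereas we need $s/w>1$ to stay fixed as the decryption error tends to zero. Our main construction achieves $s/w=69/68$. Second, errors accumulate. We remove them with a coding step whose cost in the exponent does not depend on how far it reduces the error.

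Several ingredients are borrowed. Scattered samples are from Daniely et al. (2014). Encoding a constraint by the literals it contains follows Daniely and Shalev-Shwartz, and Durgin and Juba. The iteration resembles the composition of local generators (see Applebaum, 2016) and key switching (Brakerski and Vaikuntanathan, 2011). The coding step is a code-offset construction (Juels and Wattenberg, 1999), used in the manner of von Neumann's (1956) restoring organ.

## 2. Preliminaries

Logarithms are to base 2. A *learner with time $T$* is a randomized algorithm that draws independent labeled examples and outputs a circuit within $T$ steps.

### 2.1. Learning Problems

**Definition 1** *Fix a distribution on pairs $(x,c)\in\{0,1\}^n\times\{0,1\}$. A hypothesis $h$ has* error $\Pr[h(x)\ne c]$, plausibility $\Pr[h(x)=1]$, *and* exception rate $\Pr[c=0\mid h(x)=1]$.

*In* abduction *for a class, some member has plausibility at least $\mu$ and exception rate $0$. The learner must achieve plausibility $\mathrm{poly}(\mu/n)$ and exception rate at most a given $\epsilon$. In* exception-tolerant abduction with blow-up $\alpha$, *the promised exception rate is at most $\epsilon$ and the required rate is at most $\alpha\epsilon$.*

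### 2.2. Constraint Satisfaction Problems

A distribution on $\mathbb Z_q^k$ is *$t$-wise uniform* if its marginal on every $t$ positions is uniform. We use the noise rate $\eta(N)=N^{-1/\log\log N}$.

**Definition 2 (Planted Constraints)** *A* constraint *consists of distinct indices $i_1,\dots,i_k\in[N]$ and shifts $c_1,\dots,c_k\in\mathbb Z_q$. In a* random *constraint, all of these are chosen uniformly.*

*Let $\nu$ be a distribution on $\mathbb Z_q^k$ and let $z\in\mathbb Z_q^N$. A* $\nu$-constraint planted at $z$ *has uniformly chosen indices and shifts $c_a=y_a-z_{i_a}$. Here $y$ is independent of the indices. It is drawn from $\nu$ with probability $1-\eta(N)$, and uniformly otherwise.*

**Assumption 3 (Planted CSP Hardness)** *Fix $q$, $k$, $t\ge2$, a $t$-wise uniform $\nu$ on $\mathbb Z_q^k$, and constants $a<(t+1)/2$ and $C$. For all large $N$, no circuit of size $2^{\log^CN}$ distinguishes the following with advantage $1/2$:*

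*(i) $\lfloor N^a\rfloor$ independent $\nu$-constraints planted at one uniformly chosen $z$;*

*(ii) $\lfloor N^a\rfloor$ independent random constraints.*

Feldman et al. (2015, Conjecture 1.5) conjecture this threshold for Boolean variables, constant noise and polynomial time, and prove it for statistical algorithms. We extend it to constant alphabets, noise $N^{-o(1)}$ and quasi-polynomial circuits. As further evidence, Kothari et al. (2017) show that below this threshold, sum-of-squares needs degree $N^{\Omega(1)}$ to refute the associated random CSPs, over any fixed alphabet. The noise serves to exclude Gaussian elimination.

### 2.3. Scattering and Useless Hypotheses

**Definition 4** *Two families of distributions, indexed by an infinite set of $n$, are* indistinguishable *if, for every $C$ and all large $n$, circuits of size $2^{\log^Cn}$ have advantage at most $\log^{-C}n$ between them.*

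*A random sample $(x_i,c_i)_{i\le m}$ is* scattered *if its label vector is uniform and independent of $(x_1,\dots,x_m)$.*

*A hypothesis $h$ is* $\delta$-useless *for a distribution if $|\mathbb E[c-\frac12]|\le\delta$ and $|\mathbb E[h(x)(c-\frac12)]|\le\delta$.*

The error of $h$ equals $\mathbb E[c]-2\,\mathbb E[h(x)(c-\frac12)]$, so a $\delta$-useless hypothesis has error at least $\frac12-3\delta$. If its plausibility is at least $\sqrt\delta$, its exception rate is at least $\frac12-\sqrt\delta$.

**Lemma 5** *Let $m$ be a power of two with $n\le m\le2^{\log^{O(1)}n}$. Let $S$ be a sample of size $m$ that is indistinguishable from a scattered one. Run a learner with time $T\le m^{1/8}$ on the uniform distribution over $S$. With probability $1-o(1)$ over $S$, the output is $T^{-2}$-useless with probability $1-o(1)$.*

**Proof** Suppose first that $S$ is scattered. Condition on all the points, the learner's coins, the indices it draws, and their labels. This fixes $h$. In $\sum_ih(x_i)(c_i-\frac12)$, the drawn indices contribute at most $T$ in absolute value. The rest have total mean zero and variance at most $m$. By Chebyshev's inequality, applied also to $\sum_i(c_i-\frac12)$, the output is $m^{-1/4}$-useless with probability $1-o(1)$.

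A randomized circuit of size $\mathrm{poly}(m)$ can run the learner and test this event. The event therefore has probability $1-o(1)$ for the given $S$ as well. Since $m^{-1/4}\le T^{-2}$, Markov's inequality finishes the proof. ■

## 3. Main Result: Learning DNF and Abducing Conjunctions Need Time $n^{\log^{1+\gamma}n}$

**Theorem 6 (Hardness of DNF and of Conjunctions)** *Under Assumption 3 there is $\gamma>0$ with the following property. Let $T=2^{\log^{2+\gamma}n}$. For every learner with time $T$ and infinitely many $n$, there is a distribution on $\{0,1\}^n$, labeled exactly by a DNF with at most $n$ terms, on which the learner's output is $T^{-2}$-useless with probability $1-o(1)$.*

In particular, DNF cannot be weakly learned in time $T$. The labels are nearly balanced, so some term has plausibility at least $1/(3n)$, and it has no exceptions. Thus conjunctions cannot be abduced in time $T$ with $\mu=1/(3n)$ and $\epsilon=1/4$, even if plausibility $1/T$ is accepted.

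**Theorem 7 (Blow-Up For Disjunctions)** *Under Assumption 3, for every $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. Let $\alpha=2^{\log^{1-\epsilon}n}$ and $T=2^{\log^{1+\gamma}n}$. For every learner with time $T$ and infinitely many $n$, there is a distribution on which some monotone disjunction has error at most $1/(12\alpha)$, while the learner's output is $T^{-2}$-useless with probability $1-o(1)$.*

This disjunction has plausibility at least $1/3$ and exception rate at most $1/(4\alpha)$. So blow-up $\alpha$ is unattainable in time $T$, as is agnostic learning within a factor $\alpha$.

Both theorems come from the following encoding.

**Proposition 8 (Decryption By One Disjunction)** *Under Assumption 3, for every $\epsilon\in(0,1)$ there are $\gamma\in(0,1)$ and an infinite set of $n$ for which the following holds. There is a power of two $M$ with $\log^{1+\gamma}n\le\log M\le\log^{O(1)}n$. There is also a randomized map from messages $b\in\{0,1\}^M$ to points $x_1,\dots,x_M\in\{0,1\}^n$ and a monotone disjunction $h$, such that:*

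*(i) for all $b$ and $i$, $\Pr[h(x_i)\ne b_i]\le2^{-\log^{1-\epsilon}n}$;*

*(ii) uniformly in $b$, the tuple $(x_1,\dots,x_M)$ is indistinguishable from a distribution that does not depend on $b$.*

### 3.1. The Reduction

An *atom* is a statement $[y_a=\sigma]$. A *DNF of width $w$* is an OR of terms, each an AND of $w$ atoms.

**Definition 9 (Gadgets)** *A* gadget *of stretch $s$ and width $w$ consists of two $2s$-wise uniform distributions $\nu_0,\nu_1$ on some $\mathbb Z_q^k$ and a DNF $F$ of width $w$.*

*It has* error $e$ at corruption $\beta$ *if the following holds for each $b\in\{0,1\}$. Let $y\sim\nu_b$. Let $E\subseteq[k]$ be any independent random set with $\Pr[U\subseteq E]\le\beta^{|U|}$ for all $U$. Then with probability at least $1-e$, the formula $F$ evaluates to $b$ however the truth values of the atoms at positions in $E$ are changed.*

We construct two kinds of gadget in Section 3.3. Neither construction needs an assumption. Put $\beta_*=10^{-4}$.

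**Lemma 10 (Stretching)** *For every $\delta\in(0,1/3)$ there is a gadget with $s/w=69/68$ whose error at any corruption $\beta$ is at most $\delta+k\beta$, where $k$ is its arity.*

**Lemma 11 (Repair)** *For every integer $t\ge4$ there is a gadget $B_t$ over $\mathbb Z_2$, of stretch $t$ and width $19t$, whose error at any corruption $\beta\le\beta_*$ is at most $\beta^{t/2}$. Its DNF has at most $2^{32t}$ terms.*

To *encrypt* a bit $b$ under a key $z$ with a gadget, we draw a $\nu_b$-constraint planted at $z$. Algorithm 1 chains such encryptions, all drawn independently.

---

**Algorithm 1:** Encrypting a message through a chain of keys.

**Input:** Gadgets $G_1,\dots,G_J$, where $G_j$ has alphabet size $q_j$, stretch $s_j$, width $w_j$ and DNF $F_j$. A length $N_1$, which determines $N_{j+1}=N_j^{s_j}$. A message $b\in\{0,1\}^{N_{J+1}}$.

**Output:** DNFs $\Psi_1,\dots,\Psi_{N_{J+1}}$ of width $\prod_jw_j$ in the atoms of $z^1$.

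1. Draw independent uniform keys $z^j\in\mathbb Z_{q_j}^{N_j}$ for $j\le J$.
2. For $j<J$, form a list $\mathcal C_j$ by encrypting the truth value of each atom $[z^{j+1}_i=\sigma]$ under $z^j$ with $G_j$.
3. Form $\mathcal C_J$ by encrypting each $b_i$ under $z^J$ with $G_J$.
4. Let $\Psi^1_{i,\sigma}$ be the atom $[z^1_i=\sigma]$.
5. For $j=1,\dots,J$, give each constraint $(i_a,c_a)_a$ in $\mathcal C_j$ the formula obtained from $F_j$ by substituting $\Psi^j_{i_a,\sigma-c_a}$ for each atom $[y_a=\sigma]$ and multiplying out. Call this formula $\Psi^{j+1}_{i,\sigma}$ if the constraint encrypts $[z^{j+1}_i=\sigma]$, and $\Psi_i$ if it encrypts $b_i$.

---

Steps 4 and 5 use only the lists. They do not need the values of the keys.

### 3.2. Correctness of The Reduction

We show that the formulas evaluate to the message at $z^1$, and that the lists hide the message. Put $q_{J+1}=2$.

**Lemma 12** *Let $N_1$ be large. Suppose $\beta_1,\dots,\beta_{J+1}\in(0,1)$ are such that, for every $j\le J$, both $\eta(N_j)$ and the error of $G_j$ at corruption $\beta_j$ are at most $\beta_{j+1}/(4q_{j+1})$. Then for every message and every $i$,*
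$$\Pr[\Psi_i(z^1)\ne b_i]\le\beta_{J+1}+Je^{-\sqrt{N_1}}.$$

**Proof** Fix the keys. Call $i\in[N_j]$ *bad at level $j$* if, for some $\sigma$, the value $\Psi^j_{i,\sigma}(z^1)$ differs from the truth value of $[z^j_i=\sigma]$. No index is bad at level 1.

Condition on $\mathcal C_1,\dots,\mathcal C_{j-1}$, and suppose that at most a $\beta_j$ fraction of the indices are bad at level $j$. For a constraint in $\mathcal C_j$, let $E$ be the set of positions that hold bad indices. The indices are sampled without replacement, so $\Pr[U\subseteq E]\le\beta_j^{|U|}$. The set $E$ is independent of $y$. At positions outside $E$, each substituted formula has the truth value of the atom it replaces.

Allowing for noise, each constraint's formula is therefore wrong with probability at most $\beta_{j+1}/(2q_{j+1})$, independently of the others. For $j<J$, indices at level $j+1$ are then independently bad with probability at most $\beta_{j+1}/2$. By the Chernoff bound, their fraction exceeds $\beta_{j+1}$ with probability at most $e^{-\beta_{j+1}N_{j+1}/6}$. This is at most $e^{-\sqrt{N_1}}$, because $\beta_{j+1}\ge8\eta(N_j)\ge8N_j^{-1/2}$. Sum over $j<J$, and then use the bound for one constraint of $\mathcal C_J$. ■

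**Lemma 13** *Suppose Assumption 3 holds. Fix a finite set of gadgets and a constant $C$. For all large $N_1$, every chain of gadgets from this set, and every message, circuits of size $2^{\log^CN_1}$ distinguish $(\mathcal C_1,\dots,\mathcal C_J)$ from lists of random constraints with advantage at most $JN_1^{-1/20}$.*

**Proof** Replace $\mathcal C_1,\mathcal C_2,\dots$ by random lists, in that order. If the claim fails, some step $j$ has advantage more than $N^{-1/20}$, where $N=N_j$. At that step $z^j$ affects only $\mathcal C_j$, because the earlier lists are already random. By averaging, fix all the other keys and lists. We get a circuit that distinguishes random constraints from the encryption of a fixed string, of length $O(N^{s_j})$, under a uniform key.

Let $\nu_0,\nu_1$ be the distributions of $G_j$, and put $\nu=\nu_0\times\nu_1$. This is $2s_j$-wise uniform. Keeping the appropriate half of a $\nu$-constraint yields an encryption of either bit. Half of a random constraint is a random constraint.

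Given $\lfloor N^{s_j+1/4}\rfloor$ constraints, form $\lceil16N^{1/10}\rceil$ disjoint batches, each as long as the fixed string, and keep the halves that the string specifies. For each batch, draw a fresh uniform $z'$ and replace every shift $c_a$ by $c_a-z'_{i_a}$. Planted batches become encryptions under independent uniform keys, and random batches stay random.

Run the circuit on every batch, and compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Chebyshev's inequality, this test errs with probability at most $1/16$ in either case. Fixing its coins contradicts Assumption 3, since $s_j+1/4<(2s_j+1)/2$. ■

### 3.3. Construction of The Gadgets

**Proof of Lemma 11** A Hamming ball of radius $2t$ in $\mathbb F_2^{20t}$ has at most $2^{20tH(0.1)}<2^{10t}$ points, where $H$ is the binary entropy. By a union bound, some $10t\times20t$ matrix has every $2t$ columns linearly independent. Let $\mathcal K$ be its row space. The balls of radius $2t$ around $\mathcal K$ do not cover the cube, so some $u$ is at distance more than $2t$ from $\mathcal K$.

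Let $\nu_0$ and $\nu_1$ be uniform on $\mathcal K$ and $u+\mathcal K$. Both are $2t$-wise uniform. Let $F$ say that $y$ agrees with some word of $u+\mathcal K$ on some $19t$ positions. It has at most $3^{20t}\le2^{32t}$ distinct terms.

Suppose $|E|\le t$. If $y\in u+\mathcal K$, a true term avoids $E$. If $y\in\mathcal K$, a satisfied term would put $y$ within distance $2t$ of $u+\mathcal K$, which is impossible. The error is thus at most $\binom{20t}{t}\beta^t\le(55\beta)^t\le\beta^{t/2}$. ■

**Proof of Lemma 10** In the DNF below, a term holds if it is eligible and its own random value is zero. When few terms are eligible, we make their values equal, so that together they have only one chance to hold. When many are eligible, which is rare, we add tiny correlations that exactly cancel the visible trace of this change.

*The formula.* Fix integers $Q\ge2$ and $I\ge1$ such that
$$\xi:=18/Q+9(8/9)^I\le\frac{\delta}{3\ln(1/\delta)}.$$
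Let $r=32v$ and $d=36v$, where $v$ is an integer that is large in terms of $Q$ and $I$.

There are $9r$ *common* positions, each holding a digit in $\mathbb Z_{10}$. Let $Z\subseteq[9r]$ be the set of those whose digit is $0$. For every $r$-subset $S\subseteq[9r]$ there is also a set $P_S$ of $d$ *private* positions, and these sets are pairwise disjoint. Every position in $S\cup P_S$ holds a *share* in $\mathbb Z_Q$ belonging to $S$. A common position thus holds a digit and many shares, which together form its symbol. Let $H_S$ be the sum of the shares belonging to $S$, and define
$$F_0=\bigvee_S\,[\,S\subseteq Z\text{ and }H_S=0\,].$$
Each disjunct depends on $r+d=68v$ positions, so $F_0$ is a DNF of that width.

In both distributions the digits will be independent and uniform. Call $Z$ *light* if $|Z|\le r+I$, and *heavy* otherwise.

**Claim 14** *For every $Y\subseteq[9r]$ with $r\le|Y|\le r+I$ there is a real function $g_Y$ such that:*

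*(i) for light $Z$, $g_Y(Z)$ is $1$ if $Z=Y$ and $0$ otherwise;*

*(ii) for heavy $Z$, $|g_Y(Z)|\le e^{-\Omega(r^{1/4})}$;*

*(iii) if $V\subseteq[9r]$ and $|V\setminus Y|<d$, then $\mathbb E[g_Y(Z)\mid Z\cap V]=0$.*

**Proof** We start with a standard approximation to the indicator of zero (cf. Nisan and Szegedy, 1994; Kahn et al., 1996). Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $\lceil r^{3/4}\rceil$, and put
$$A(x)=\frac{\mathrm{Ch}\big(1+\frac{1-x}{9r}\big)}{\mathrm{Ch}\big(1+\frac1{9r}\big)}\prod_{l=1}^I\Big(1-\frac xl\Big).$$
Then $A(0)=1$, $A(1)=\dots=A(I)=0$, and $\deg A=o(r)$. We have $|\mathrm{Ch}|\le1$ on $[0,1]$, and $\mathrm{Ch}(1+\tau)\ge\frac12(1+\sqrt{2\tau})^{\deg\mathrm{Ch}}$ for $\tau>0$. Hence $|A(x)|\le e^{-\Omega(r^{1/4})}$ for $1\le x\le9r$.

Choose $d+\deg A$ disjoint blocks of seven positions in $[9r]\setminus Y$. There is room for them, since $7d=63r/8$ and at least $8r-I$ positions are available. A block misses $Z$ with probability $\theta=(9/10)^7<1/2$. For a block $B$, let $\phi_B(Z)$ be $1$ if $B\cap Z=\emptyset$, and $-\theta/(1-\theta)$ otherwise. Then $\phi_B$ has mean zero and $|\phi_B|\le1$. Define
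$$g_Y(Z)=\mathbf 1[Y\subseteq Z]\cdot A(|Z\setminus Y|)\cdot\prod_B\phi_B(Z).$$

Parts (i) and (ii) follow from the values of $A$. For (iii), expand $A(|Z\setminus Y|)$ into monomials in the membership indicators of $Z$. A monomial and $V$ together meet fewer than $d+\deg A$ blocks. An untouched block contributes an independent factor of mean zero. ■

*The distribution.* For distinct $r$-subsets $S,S'$, let
$$\kappa_{SS'}(Z)=\sum_{Y\supseteq S\cup S',\ |Y|\le r+I}g_Y(Z).$$
The sum has at most $(9r+1)^I$ terms. For light $Z$ it equals $\mathbf 1[S\cup S'\subseteq Z]$.

Join $S$ and $S'$ by an edge if $|S\cup S'|\le r+I$. For all other pairs, $\kappa_{SS'}=0$. This graph has maximum degree at most $\Delta=(9r+1)^{2I}$, so its edges split into $2\Delta$ matchings, some possibly empty.

For $-1/Q\le\kappa\le1$, let $\Lambda(\kappa)$ be the distribution on $\mathbb Z_Q^2$ that gives $(\sigma,\sigma')$ probability
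$$\frac{1-\kappa}{Q^2}+\frac{\kappa}{Q}\,\mathbf 1[\sigma=\sigma'].$$
It has uniform marginals and is affine in $\kappa$.

Define a distribution $\nu$ as follows. Draw the digits uniformly, and then choose the values $H_S$.

- If $Z$ is light, give all $S\subseteq Z$ one common uniform value. Give all other $S$ independent uniform values.
- If $Z$ is heavy, pick one of the $2\Delta$ matchings uniformly. Independently for each of its edges, draw $(H_S,H_{S'})$ from $\Lambda(2\Delta\,\kappa_{SS'}(Z))$. Give unmatched sets independent uniform values. Claim 14(ii) ensures that $|2\Delta\,\kappa_{SS'}(Z)|\le1/Q$ for large $v$.

Finally, independently for each $S$, choose its shares uniformly subject to their sum being $H_S$.

In both cases, given the digits, each $H_S$ is uniform, and
$$(H_S,H_{S'})\sim\Lambda(\kappa_{SS'}(Z))\qquad\text{for all }S\ne S'.\tag{1}$$

**Claim 15** *The distribution $\nu$ is uniform on every set $U$ of fewer than $r+3d=140v$ positions.*

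**Proof** Let $V=U\cap[9r]$. Call $S$ *exposed* if $S\cup P_S\subseteq U$. If $S$ is not exposed, its shares in $U$ are uniform and independent of everything else in $U$. It therefore suffices to show that the exposed values $H_S$ are jointly uniform given the digits in $V$.

Three exposed sets would occupy at least $r+3d$ positions, and the case of at most one is immediate. Suppose that exactly $S$ and $S'$ are exposed. Then $|V|<r+d$ and $S\subseteq V$, so $|V\setminus Y|<d$ for every $Y\supseteq S$. By Claim 14(iii), $\kappa_{SS'}(Z)$ has mean zero given the digits in $V$. By (1), the conditional law of the pair is $\Lambda(0)$, which is uniform. ■

*The gap.* Let $p_j=\Pr[|Z|=j]$ and $p=p_{r+1}$. The ratio
$$\frac{p_{j+1}}{p_j}=\frac{9r-j}{9(j+1)}$$
is at most $8/9$ for $j\ge r$, and at least $1/2$ for $j=r$. Hence $\Pr[|Z|\ge r]\le18p$ and $\Pr[Z\text{ is heavy}]\le9(8/9)^Ip$. Under $\nu$, a light $Z$ gives $F_0=1$ with probability at most $1/Q$, and only if $|Z|\ge r$. Therefore
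$$\Pr_\nu[F_0=1]\le\xi p.$$
Under the uniform distribution, $|Z|=r+1$ gives $r+1$ independent chances. So for large $v$,
$$\Pr_{\text{uniform}}[F_0=1]\ge p\big(1-(1-1/Q)^{r+1}\big)\ge p/2.$$

Let $F$ be the OR of $\lceil2\ln(1/\delta)/p\rceil\le3\ln(1/\delta)/p$ copies of $F_0$ on disjoint positions. Let $\nu_0$ be the product of the copies of $\nu$, and let $\nu_1$ be uniform. Then $\Pr_{\nu_b}[F\ne b]\le\delta$ for both $b$. By Claim 15, both distributions are $138v$-wise uniform. We may thus take $s=69v$ and $w=68v$.

To obtain a single alphabet, let $q$ be a common multiple of the alphabet sizes. Map $\mathbb Z_q$ onto each alphabet with fibers of equal size, and replace each symbol by an independent uniform preimage. This preserves width, uniformity and acceptance probabilities. Finally, $\Pr[E\ne\emptyset]\le k\beta$, which gives the stated error and proves Lemma 10. ■

### 3.4. Proof of The Main Theorem

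**Proof of Proposition 8** We first build a fixed sequence of gadgets, called a *round*, that gains in the exponent and returns the corruption to $\beta_*$.

Choose stretching gadgets $A_{680},\dots,A_1$, in that order. Start with $\lambda_{681}=\beta_*$ and $a_{681}=2$. Let $A_i$ be given by Lemma 10 with $\delta_i=\lambda_{i+1}/(8a_{i+1})$. Let $a_i$ be its alphabet size, and let $\lambda_i$ be $\delta_i$ divided by its arity. Then $A_i$ has error at most $\lambda_{i+1}/(4a_{i+1})$ at corruption $\lambda_i$. Next choose $t_0\ge4$ with $\beta_*^{t_0/2}\le\lambda_1/(4a_1)$.

A round is the sequence $B_{t_0},A_1,\dots,A_{680}$. When it is followed by a binary gadget, it meets the error conditions of Lemma 12 with corruptions $\beta_*,\lambda_1,\dots,\lambda_{680},\beta_*$. Let $w_0$ be the product of its widths. Since $(69/68)^{68}\ge2$, the product of its stretches is at least $2^{10}w_0/19\ge38w_0$.

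Fix $t\ge4$ so large that $t/4\ge K^{1-\epsilon}$, where $K=38w_0t$. For a growing integer $L$, run Algorithm 1 with $N_1=2^{2^L}$ on $L$ rounds followed by $L$ copies of $B_t$. Put $M=N_{J+1}$. The total width is $W=(19w_0t)^L$, and the product of all the stretches is at least $2^LW$.

Create one attribute for each sequence of $W$ atoms of $z^1$, so that $n=(2N_1)^W$. Let $x_i$ indicate the terms that occur in $\Psi_i$. Let $h$ be the OR of the attributes whose terms are true at $z^1$. Then $h(x_i)=\Psi_i(z^1)$, and
$$K^L\le\log n\le2K^L,\qquad(2K)^L\le\log M\le2^{O(L)}.$$
Defining $\gamma$ by $K^\gamma=3/2$ gives the required bounds on $M$ for large $L$.

For (i), assign corruption $\beta_*^{(t/4)^{j-1}}$ to the input of the $j$th final copy of $B_t$, and $\beta_*^{(t/4)^j}$ to its output. The error condition holds because $\beta^{t/2}\le\beta^{t/4}/8$ for $\beta\le\beta_*$. The key length $N$ at this copy satisfies $\log N\ge2^Lt^{j-1}$ and $\log\log N=O(L)$. So for large $L$,
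$$\log\frac1{\eta(N)}\ge\frac{2^Lt^{j-1}}{O(L)}\ge3+(t/4)^j\log\frac1{\beta_*},$$
which is the noise condition. Within the rounds, the noise condition holds because the corruptions are constants. Lemma 12 now bounds the error by
$$2^{-13(t/4)^L}+Je^{-\sqrt{N_1}}\le2^{-\log^{1-\epsilon}n},$$
where we used $(t/4)^L\ge(\frac12\log n)^{1-\epsilon}$.

For (ii), the points can be computed from the lists in time $\mathrm{poly}(M,n)$, by storing each formula as a set of terms. We have $\log n=(\log N_1)^{O(1)}$ and $J=O(L)$, and the gadgets come from a fixed finite set. By Lemma 13, the points are indistinguishable from those computed from random lists. ■

**Proof of Theorem 7** Apply Proposition 8 with $\epsilon/2$, obtaining $\gamma_0$, and encode a uniform message $b$. The sample $(x_i,b_i)_{i\le M}$ is indistinguishable from a scattered one. By Markov's inequality, with probability $1-o(1)$ the disjunction errs on at most a $1/(12\alpha)$ fraction of it. For $\gamma=\gamma_0/2$ we have $T\le M^{1/8}$, so Lemma 5 applies. Fix a sample that has both properties. ■

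**Proof of Theorem 6** Apply Proposition 8 with $\epsilon=1/2$, and call its parameters $\gamma_0,n_0,M$. Put
$$\ell=\log n_0,\qquad\rho=2^{-\sqrt\ell},\qquad m=2^{\lceil\ell^{2+\gamma_0/4}\rceil}.$$
Draw uniform labels $c_1,\dots,c_m$.

*Step 1: Expressing the labels through a long key.* Fix $t\ge4$ with $t/4\ge(19t)^{1-\gamma_0/8}$. Let $J$ be the largest integer with $W:=(19t)^J\le\ell$. Then $(t/4)^J=\Omega(\ell^{1-\gamma_0/8})$.

Run Algorithm 1 on $J$ copies of $B_t$ with $N_1=M/2$. Take the labels, padded with zeros, as the message. They fit, because $\log N_{J+1}=t^J\log N_1=\Omega(\ell^{2+7\gamma_0/8})$. Write $z=z^1$.

Set $\log(1/\beta_j)=(t/4)^{j-1}\ell^{1+\gamma_0/2}$. The error conditions of Lemma 12 hold as before. The noise conditions hold because, for large $\ell$,
$$\log\frac1{\eta(N_j)}\ge\frac{t^{j-1}\ell^{1+\gamma_0}}{O(\log\ell)}\ge3+\log\frac1{\beta_{j+1}}.$$
Since $\log(1/\beta_{J+1})=\Omega(\ell^{2+3\gamma_0/8})$, a union bound shows that with probability $1-o(1)$,
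$$\Psi_i(z)=c_i\qquad\text{for all }i\le m.\tag{2}$$

When multiplied out without simplification, every $\Psi_i$ has the same number $D$ of terms, each with $W$ atoms. By Lemma 11,
$$\log D\le32t\sum_{j=0}^{J-1}(19t)^j\le2W\le2\ell.$$

*Step 2: Looking up the key with disjunctions.* The key $z$ has exactly $M$ atoms. Index a message $b$ by these atoms, and let $b_A=1$ exactly when $A$ is false at $z$. Put $R=2\log(mM)=\ell^{O(1)}$. Independently for each $(u,v)\in[R]^2$, encode $b$ by Proposition 8. This gives points $x_A^{u,v}$ and a disjunction $h^{u,v}$.

The example $X_i$ has one block of $n_0$ attributes for each $(d,u,v)\in[D]\times[R]^2$. The block $X_i[d,u,v]$ is the bitwise OR of $x^{u,v}_A$ over the atoms $A$ in the $d$th term of $\Psi_i$. The dimension is $n=DR^2n_0$, so $\ell\le\log n\le4\ell$. The target is
$$f(X)=\bigvee_{d\le D}\ \bigvee_{u\le R}\ \bigwedge_{v\le R}\neg h^{u,v}\big(X[d,u,v]\big).$$
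A negated disjunction is a conjunction, so $f$ is a DNF with $DR\le n$ terms.

Condition on Step 1. We claim that, with probability $1-o(1)$, $f(X_i)=\Psi_i(z)$ for every $i\le m$. Note that the value of a monotone disjunction on a bitwise OR of points is the OR of its values on those points.

Fix a false atom $A$ and an index $u$. The probability that $h^{u,v}(x_A^{u,v})=0$ for all $v$ is at most $\rho^R\le2^{-R}$. So, except with probability $MR2^{-R}=o(1)$, this happens for no false atom and no $u$. In that case, whenever the $d$th term of $\Psi_i$ is false, every term $(d,u)$ of $f$ is false at $X_i$. Hence $f(X_i)\le\Psi_i(z)$ for all $i$.

Conversely, suppose that $\Psi_i(z)=1$, and fix a true term $d$ of $\Psi_i$. Independently for each $u$, the term $(d,u)$ of $f$ fails at $X_i$ with probability at most $WR\rho\le1/2$. Thus $f(X_i)=0$ with probability at most $2^{-R}$. Since $m2^{-R}=o(1)$, the claim follows.

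Together with (2), this shows that $f$ labels the entire sample $(X_i,c_i)_{i\le m}$ correctly with probability $1-o(1)$.

*Step 3: The sample looks scattered.* The sample is computed from the labels, the lists of Step 1, and the points of Step 2 in time $2^{\ell^{O(1)}}$. Replace the $R^2=\ell^{O(1)}$ encodings, one at a time, by the distribution in Proposition 8(ii). After this, the keys of Step 1 affect only their own lists. Replace those lists by random ones, using Lemma 13. The sample is indistinguishable from the result of these replacements, in which the examples are independent of the labels.

Let $\gamma=\gamma_0/5$. Then $T=2^{\log^{2+\gamma}n}\le m^{1/8}$ for large $n$, so Lemma 5 applies. Some sample therefore both agrees with its DNF $f$ and makes the learner's output $T^{-2}$-useless with probability $1-o(1)$. The uniform distribution on that sample proves the theorem. ■

## 4. Directions For Future Work

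Theorem 6 leaves open whether DNF can be learned in some larger quasi-polynomial time. The exponent $\gamma$ is small because each round multiplies the width by far more than it multiplies the ratio of stretch to width. Can that trade-off be made arbitrarily favorable?

It would also be valuable to replace Assumption 3 by the hardness of noisy XOR or LWE, or by an assumption as broad as that of Durgin and Juba. We do not know how to generate the distribution of Lemma 10 from any of these. Finally, Theorem 7 does not decide whether, for every fixed $c>0$, disjunctions can be abduced in polynomial time with blow-up $n^c$.
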